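\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Minimax Optimality of Stochastic Gradient Descent Fails\\
under Conditional Moment Assumptions (for Least Squares)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On i.i.d.\ least squares data, averaged stochastic gradient descent (SGD) with
a constant stepsize has the minimax risk $O(d\sigma^2/T)$. This work
determines its risk when the same moment assumptions hold conditionally on the
past. The least squares estimator keeps its rate, but for SGD the dimension
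$d$ is replaced by exactly $\sum_{k=1}^d(1-\gamma R^2/2)^{-k}$ in the worst
case, where $\gamma$ is the stepsize and $R$ bounds the inputs. For power law
spectra, the polynomial rate becomes logarithmic, with an explicit and sharp
exponent. The best rate over all stepsize schedules and convex averages is
also determined, and it is polynomially worse than the minimax rate for rough
targets. The results come from a Markov chain on the spectrum, which describes
how error can move from large eigenvalues to small ones.
\end{abstract}

\section{Introduction}

The asymptotic optimality of averaged stochastic gradient
descent~\cite{Ruppert,PJ} does not need independent samples: the analysis
in~\cite{PJ} allows martingale noise. The finite sample theory for large
constant stepsizes~\cite{BM,DB,JKKNPS} does assume independence. The short
proof in~\cite{JKKNPS} suggests that this may be only a convenience. Its
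bias-variance decomposition, its bias bound and its treatment of averaging use
nothing but conditional moments. Independence is needed only to control the
covariance of the iterates.

This work shows that independence cannot be removed from that step, and gives
matching upper and lower bounds on the cost of removing it. In the examples
the inputs are bounded, the model is well-specified, and the conditional
moments of the inputs up to order three are constant.

{\bf SGD for least squares.}
The inputs $x_t$ lie in $\R^d$ or in $\ell^2$, and
$y_t=w^*\cdot x_t+\eta_t$. From a deterministic $w_0$, SGD computes
\[
w_t=w_{t-1}+\gamma_t(y_t-w_{t-1}\cdot x_t)x_t \, .
\]
The stepsizes are deterministic, and equal to a constant $\gamma>0$ unless
stated otherwise. The tail average is
$\overline w_{t:T}:=\frac1{T-t}\sum_{r=t}^{T-1}w_r$.

{\bf Assumptions.}
Let $\cF_t$ be generated by the first $t$ samples. Fix $\sigma>0$ and
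$H\succ0$ with $\Tr(H)\le R^2$. Call a stream of samples \emph{admissible} if,
for all $t$, the noise $\eta_t\sim N(0,\sigma^2)$ is independent of
$(\cF_{t-1},x_t)$ and
\begin{equation}\label{eq:adm}
\E[x_tx_t^\top\mid\cF_{t-1}]=H\,,\qquad
\E[\|x_t\|^2x_tx_t^\top\mid\cF_{t-1}]\preceq R^2H\,.
\end{equation}
For i.i.d.\ samples, these are the moment assumptions of~\cite{JKKNPS}. All
stepsizes lie in $[0,1/R^2]$, and
\[
q:=\gamma R^2/2\le 1/2 \, .
\]
In every lower bound below, $\|x_t\|\in\{0,R\}$ and the conditional law of
$x_t$ is symmetric.

{\bf Notation.}
Work in an eigenbasis $e_1,e_2,\dots$ of $H$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$, and let $\mu:=\lambda_d$ if $d<\infty$.
Write $\|v\|_H^2:=v^\top Hv$. Given the past, the excess square loss of $w$ on
the next sample is $\frac12\|w-w^*\|_H^2$. The risk of an estimator is
therefore
\[
\cE(\widehat w):=\tfrac12\,\E\|\widehat w-w^*\|_H^2\,.
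\]
The notation $a\asymp b$ means that $a/b$ is bounded above and below by
positive constants.

{\bf The statistically optimal rate.}
On i.i.d.\ data, the asymptotically optimal risk is $d\sigma^2/(2T)$. The
least squares estimator attains it on every admissible stream, outside an
event of exponentially small probability (Lemma~\ref{lem:bench}). The losses
found here are thus due to the algorithm.

{\bf Earlier work.}
The closest negative result is that of~\cite{BJNNW}: for Markovian inputs with
independent noise, the variance of averaged SGD can be inflated by the mixing
time. There the conditional second moment depends on the past,
which~\eqref{eq:adm} rules out. Positive results for martingale dependent data
are given in~\cite{SZZ}, under conditional sub-Gaussian assumptions and with
smaller stepsizes. For i.i.d.\ data of bounded kurtosis, sharp spectral bounds
appear in~\cite{ZWBGK,ZLG}. The latter also shows that fourth moments scatter
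error from fast to slow directions, and treats a regime in which repeated
scattering costs a constant factor. Here, repeated scattering determines the
rate. The moment identities in Section~\ref{sec:moments} adapt those
of~\cite{JKKNPS}, keeping only diagonal entries as in~\cite{MMOWPK}.

\section{Statistical Risk Bounds}

The first result gives the exact worst case variance in dimension $d$.

\begin{theorem}\label{thm:dim}
Suppose $d<\infty$. For every admissible stream and all $t<T$,
\begin{equation}\label{eq:main}
\cE(\overline w_{t:T})\le
\frac{\sigma^2}{2(T-t)}\sum_{k=1}^d\frac1{(1-q)^k}
+\frac{\exp(-\gamma\mu t)\|w_0-w^*\|^2+\sigma^2/\mu}{\gamma^2\mu\,(T-t)^2}\,.
\end{equation}
Conversely, for all $d,R,\gamma,w_0,w^*$ and $\epsilon>0$, there are an $H$
and an admissible stream with
\[
\liminf_{T-t\to\infty}\,(T-t)\,\cE(\overline w_{t:T})\ge
(1-\epsilon)\,\frac{\sigma^2}2\sum_{k=1}^d\frac1{(1-q)^k}\,.
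\]
\end{theorem}

For independent samples, the sum can be replaced by $d/(1-q)$
(Lemma~\ref{lem:bench}). At $\gamma=1/(2R^2)$, the variance bound
of~\cite{JKKNPS} is $d\sigma^2/(T-t)$, whereas the worst case here is
$2((4/3)^d-1)\sigma^2/(T-t)$. So that bound fails under~\eqref{eq:adm} for
every $d\ge4$. In general, the worst case stays within a constant factor of
the optimal rate if and only if $\gamma R^2=O(1/d)$. This is the stepsize
that~\cite{JKKNPS} prescribes for the most mis-specified i.i.d.\ models,
although the model here is well-specified.

To describe the dependence on $H$, define:
\[
\tau_i:=\sum_{l\ge i}\lambda_l\,,\qquad J_i:=(\tau_{i+1},\tau_i]\,,\qquad
Q_{ji}:=\frac{|J_i\cap(0,\lambda_j]|}{\lambda_j}\,,
\]
where $|\cdot|$ is length. Then $Q$ is the transition matrix of a Markov chain
on the spectrum: from $j$, draw a uniform point of $(0,\lambda_j]$ and move to
the index whose interval contains it. For $d<\infty$, define:
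\[
A:=HQH^{-1}\,,\qquad D_H(q):=\sum_{n\ge0}q^n\,\one^\top A^n\one\,.
\]
For every spectrum, $D_H$ gives the worst case variance, up to a factor of $4$
in the stepsize and a factor of $2$ in the value.

\begin{theorem}\label{thm:spec}
Suppose $d<\infty$ and fix $H$. The bound~\eqref{eq:main} holds with
$\sum_k(1-q)^{-k}$ replaced by $D_H(q)$. Conversely, for all $\gamma,w_0,w^*$,
some admissible stream has
\[
\liminf_{T-t\to\infty}\,(T-t)\,\cE(\overline w_{t:T})\ge
\Big(1-\frac{\gamma\lambda_1}2\Big)\frac{\sigma^2}2\,D_H(q/4)\,.
\]
\end{theorem}

If $H$ is a multiple of $\Id$, then $D_H(q)=d/(1-q)$ and dependence is
harmless. If half the eigenvalues equal $\mu d/2$ and half equal $\mu$, then
$D_H(q)\ge qd^2/4$. If $\lambda_i\propto2^{-i}$, then $A_{ji}=1$ for $j<i$,
and so $D_H(q)\ge((1+q)^d-1)/q$.

The remaining results concern finite sample sizes in $\ell^2$, with the
spectrum
\begin{equation}\label{eq:power}
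\lambda_i=i^{-\alpha}\,,\qquad\alpha>1\,,\qquad\theta:=1-1/\alpha\,.
\end{equation}
Define:
\[
V(\gamma,T):=\gamma\sigma^2\sum_{n\ge0}q^n\,(\gamma T)^{-\theta^{n+1}}\,.
\]

\begin{theorem}\label{thm:power}
Assume~\eqref{eq:power} and $w_0=w^*$. There is a constant $C$, depending only
on $\alpha$, such that:
\begin{enumerate}
\item[(i)] Every admissible stream has
$\cE(\overline w_{t:T})\le C\,V(\gamma,T)$ whenever $t\le T/2$.
\item[(ii)] For each $\gamma$, a single admissible stream has
$\cE(\overline w_{t:T})\ge V(\gamma,T)/C$ for all $T\ge C/\gamma$ and all
$t<T$.
\end{enumerate}
For fixed $\gamma$, as $T\to\infty$,
\[
V(\gamma,T)\asymp(\log T)^{-\beta}\,,\qquad
\beta:=\frac{\log(1/q)}{\log(1/\theta)}\,.
\]
\end{theorem}

For independent samples, the term $n=0$ alone is an upper bound, up to a
constant (Lemma~\ref{lem:bench}). For example, with $\lambda_i=i^{-2}$ and
$\gamma=1/(2R^2)$, the rate $1/\sqrt T$ becomes $1/\log^2T$.

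Smaller stepsizes reduce this loss but increase the bias. The last result
finds the best trade-off.

\begin{theorem}\label{thm:sched}
Assume~\eqref{eq:power}, let $w_0=0$, and fix $0<s\le1$. As $T\to\infty$,
\[
\inf_{(\gamma_t),\,(\omega_t)}\ \sup\
\cE\Big(\sum_{t=0}^T\omega_tw_t\Big)\asymp T^{-s/(1+b)}\,,\qquad
b:=\max_{n\ge1}\frac{s-\theta^n}n\,.
\]
The infimum is over deterministic stepsizes in $[0,1/R^2]$ and deterministic
weights $\omega_t\ge0$ with sum $1$. The supremum is over admissible streams
and $w^*\in\ell^2$ with $\sum_i\lambda_i^{1-s}(w_i^*)^2\le1$. The constants
depend on $\alpha,s,R,\sigma$.
\end{theorem}

On i.i.d.\ data, SGD attains the minimax rate $T^{-\alpha s/(1+\alpha s)}$ for
$1-1/\alpha<s\le1$~\cite{DB}. In the same range, truncated least squares
attains this rate in probability on every admissible stream
(Lemma~\ref{lem:bench}). The rate in Theorem~\ref{thm:sched} equals it if and
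only if
\[
s\ge1-1/\alpha^2\,,
\]
and is polynomially worse otherwise.

The hard streams are chosen with knowledge of $w_0$, $w^*$ and the algorithm,
and their inputs depend on past noise. They are not claimed to have
dimension-free kurtosis. Momentum, data dependent stepsizes and negative
averaging weights are outside the scope of the lower bounds.

\section{Analysis}

The risk is first reduced to the variances of individual coordinates, which
interact only through a fourth moment term. This term is bounded using $Q$,
and input distributions that nearly attain the bound are then constructed.
From here on, $c$ and $C$ denote positive constants that depend only on
$\alpha$.

\subsection{Second Moments of the Iterates}\label{sec:moments}

Define:
\[
\Delta_t:=w_t-w^*\,,\qquad c_{t,i}:=\E[\Delta_{t,i}^2]\,,\qquad
m_{t,i}:=\E[(x_{t+1}\cdot\Delta_t)^2x_{t+1,i}^2]\,.
\]
Since $\Delta_t=(\Id-\gamma_tx_tx_t^\top)\Delta_{t-1}+\gamma_t\eta_tx_t$, every
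admissible stream satisfies
\begin{align}
c_{t,i}&=(1-2\gamma_t\lambda_i)\,c_{t-1,i}
+\gamma_t^2(\sigma^2\lambda_i+m_{t-1,i})\,,\label{eq:rec}\\
\E[\Delta_{t,i}\mid\cF_r]&=\Delta_{r,i}\prod_{l=r+1}^t(1-\gamma_l\lambda_i)
\qquad(r\le t)\,.\label{eq:mean}
\end{align}
By~\eqref{eq:adm}, $\sum_im_{t,i}\le R^2\sum_i\lambda_ic_{t,i}$. Summing
\eqref{eq:rec} over $i$ shows that $\E\|\Delta_t\|^2$ is finite. For
$d<\infty$ and a constant stepsize, it gives
$\E\|\Delta_t\|^2\le(1-\gamma\mu)\E\|\Delta_{t-1}\|^2+\gamma\sigma^2$, and so
\begin{equation}\label{eq:trace}
\E\|\Delta_t\|^2\le\exp(-\gamma\mu t)\|\Delta_0\|^2+\sigma^2/\mu\,.
\end{equation}

For a window $t\le r<T$ of length $N=T-t$, let $\bar c_i$ and $\bar m_i$ be
the averages of $c_{r,i}$ and $m_{r,i}$. With a constant stepsize,
\eqref{eq:rec} telescopes to
\begin{equation}\label{eq:balance}
\lambda_i\bar c_i=\frac\gamma2(\sigma^2\lambda_i+\bar m_i)
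+\frac{c_{t,i}-c_{T,i}}{2\gamma N}\,.
\end{equation}

\begin{lemma}\label{lem:avg}
The risk of the tail average satisfies
\[
\cE(\overline w_{t:T})\le
\sum_i\lambda_i\bar c_i\min\Big\{1,\frac1{\gamma N\lambda_i}\Big\}\,.
\]
If $d<\infty$, then also
$N\,\cE(\overline w_{t:T})=\gamma^{-1}\sum_i(1-\gamma\lambda_i/2)\,\bar c_i-O(1/N)$,
uniformly in $t$.
\end{lemma}

\begin{proof}
Expanding the square and using~\eqref{eq:mean},
\[
\cE(\overline w_{t:T})=\frac1{2N^2}\sum_i\lambda_i\sum_{r=t}^{T-1}c_{r,i}
\Big(1+2\sum_{l=1}^{T-1-r}(1-\gamma\lambda_i)^l\Big)\,.
\]
The factor in parentheses is at most $2N$. It also equals
$(2-\gamma\lambda_i-2(1-\gamma\lambda_i)^{T-r})/(\gamma\lambda_i)$. This gives
the first claim and, with~\eqref{eq:trace}, the second.
\end{proof}

The next lemma says that averaging cannot remove error from slow coordinates.

\begin{lemma}\label{lem:persist}
Assume~\eqref{eq:power}, allow varying stepsizes, and let
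$\widehat w=\sum_t\omega_tw_t$ be a convex combination. Let $W$ be a set of
times $t\ge r$ with $\gamma_{r+1}+\dots+\gamma_t\le S$, and put
$\omega(W):=\sum_{t\in W}\omega_t$. For every integer $M\ge2$,
\[
\cE(\widehat w)\ge\tfrac12\,\omega(W)^2\exp(-4S\lambda_M)
\sum_{i\ge M}\lambda_ic_{r,i}\,.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:mean}, $\E[\Delta_{t,i}\Delta_{t',i}]\ge0$ for all $t,t'$, so the
times outside $W$ may be dropped from $\E(\sum_t\omega_t\Delta_{t,i})^2$.
Jensen's inequality given $\cF_r$ bounds what remains from below by
\[
c_{r,i}\Big(\sum_{t\in W}\omega_t\prod_{l=r+1}^t(1-\gamma_l\lambda_i)\Big)^2\,.
\]
Since $\gamma_l\le1/\Tr(H)\le1$, we have $\gamma_l\lambda_i\le1/2$ for
$i\ge M$. Each product is then at least $\exp(-2S\lambda_M)$.
\end{proof}

\subsection{The Markov Chain on the Spectrum}

With independent samples, $m_{t,i}$ is a fixed linear function of the
covariance of $\Delta_t$, and the stationary analysis of~\cite{JKKNPS} rests
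on this. The following bound takes its place. It holds for each fixed error
vector, so it applies conditionally on the past.

\begin{lemma}\label{lem:transfer}
(Transfer bound) Suppose $\E[xx^\top]=H$ and
$\E[\|x\|^2xx^\top]\preceq R^2H$. For every vector $\Delta$ and every bounded,
nonnegative, nondecreasing sequence $p$,
\[
\sum_ip_i\,\E[(x\cdot\Delta)^2x_i^2]\le R^2\sum_j\lambda_j\Delta_j^2\,(Qp)_j\,.
\]
Moreover, $Qp$ is again bounded, nonnegative and nondecreasing.
\end{lemma}

\begin{proof}
Any such $p$ is a nonnegative combination of indicators of sets
$\{i,i+1,\dots\}$, so it suffices to treat one indicator. For it,
$(Qp)_j=\min\{1,\tau_i/\lambda_j\}$, which is nondecreasing in $j$.

Let $P$ project onto the coordinates $i,i+1,\dots$. Write $\Delta=u+v$, where
$u$ keeps the coordinates $j$ with $\lambda_j>\tau_i$. All of these have
$j<i$, so $Pu=0$. By two applications of Cauchy--Schwarz,
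\begin{align*}
(x\cdot\Delta)^2\|Px\|^2
&\le\Big(\|x-Px\|\cdot\|u\|\,\|Px\|+\|Px\|\cdot|x\cdot v|\Big)^2\\
&\le\|x\|^2\Big(\|u\|^2\|Px\|^2+(x\cdot v)^2\Big)\,.
\end{align*}
The expectation of the last line is at most
$R^2(\tau_i\|u\|^2+\|v\|_H^2)=R^2\sum_j\min\{\lambda_j,\tau_i\}\Delta_j^2$.
\end{proof}

\begin{lemma}\label{lem:series}
For every admissible stream and every bounded, nonnegative, nondecreasing $h$,
\[
\sum_i\lambda_i\bar c_ih_i\le
\frac{\gamma\sigma^2}2\sum_{n\ge0}q^n\,\lambda^\top Q^nh
+\frac{\|h\|_\infty}{\gamma N}\sum_ic_{t,i}\min\{1,2\gamma N\lambda_i\}\,,
\]
where $\lambda$ is the vector of eigenvalues.
\end{lemma}

\begin{proof}
Let $p:=\sum_nq^nQ^nh$. It is nonnegative and nondecreasing, with
$\|p\|_\infty\le2\|h\|_\infty$ and $p-qQp=h$. Applying
Lemma~\ref{lem:transfer} conditionally at each time in the window gives
\[
\frac\gamma2\sum_ip_i\bar m_i\le q\sum_j\lambda_j\bar c_j(Qp)_j<\infty\,.
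\]
By~\eqref{eq:mean} and Jensen's inequality,
$c_{T,i}\ge(1-\gamma\lambda_i)^{2N}c_{t,i}$. Hence
$c_{t,i}-c_{T,i}\le c_{t,i}\min\{1,2\gamma N\lambda_i\}$. Now multiply
\eqref{eq:balance} by $p_i$, sum over $i$, and insert these two bounds.
\end{proof}

\begin{lemma}\label{lem:chain}
Assume~\eqref{eq:power}, and let $h_i=\min\{1,\nu/\lambda_i\}$ with $\nu>0$.
Then $\lambda^\top Q^nh\le C\nu^{\theta^{n+1}}$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Run the chain $(X_n)$ from $X_0\sim\lambda/\tau_1$, and let
$G_n(y):=\Pr(\lambda_{X_n}\le y)$. An integral comparison gives
$\tau_k\le k^{1-\alpha}/\theta$. Hence
$\tau(y):=\sum_{\lambda_i\le y}\lambda_i\le y^\theta/\theta$ for all $y>0$,
and $G_0(y)\le y^\theta/\theta$.

Suppose $G_n(y)\le K_ny^a$ for all $y>0$, where $a=\theta^{n+1}$. Then
\begin{equation}\label{eq:layer}
\E\min\{1,y/\lambda_{X_n}\}=\int_0^1G_n(y/z)\,dz\le\frac{K_n\,y^a}{1-a}\,.
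\end{equation}
Since $G_{n+1}(y)=\E\min\{1,\tau(y)/\lambda_{X_n}\}$, the hypothesis holds at
$n+1$ with $K_{n+1}=K_n\theta^{-a}/(1-a)$. The $K_n$ are bounded, because
$\sum_n\theta^{n+1}<\infty$. Finally, $\lambda^\top Q^nh$ is $\tau_1$ times
the left side of~\eqref{eq:layer} at $y=\nu$.
\end{proof}

\subsection{Constructing the Streams}

A matrix $H$ can be split into rank one pieces in many ways. The hard streams
choose the splitting after seeing the current error. Throughout, $0/0:=0$.

\begin{lemma}\label{lem:realize}
Let $G\succeq0$ with $\Tr(G)\le R^2$, and let $\varrho$ be a measure on vectors
with $\int vv^\top d\varrho\preceq G$. There is a symmetric random vector $x$
with $\|x\|\in\{0,R\}$ and $\E[xx^\top]=G$ such that, for all $\Delta$ and $i$,
\[
\E[(x\cdot\Delta)^2x_i^2]\ge
R^2\int\frac{(v\cdot\Delta)^2v_i^2}{\|v\|^2}\,d\varrho(v)\,.
\]
In particular, $\E[\|x\|^2xx^\top]=R^2G$.
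\end{lemma}

\begin{proof}
Add to $\varrho$ a unit mass at each column of
$(G-\int vv^\top d\varrho)^{1/2}$. The resulting measure $\varrho'$ has
$\int vv^\top d\varrho'=G$, so $\|v\|^2d\varrho'/R^2$ has total mass at most
$1$. Draw $v$ from the latter measure and set $x=\pm Rv/\|v\|$ with a fair
sign. With the remaining probability, set $x=0$. The claims follow by
substitution.
\end{proof}

\begin{lemma}\label{lem:designs}
(Three designs) In each case below, one can choose the conditional law of
$x_{t+1}$, as a function of $\Delta_t$, so that~\eqref{eq:adm} and the stated
bound hold.
\begin{enumerate}
\item[(a)] For $d<\infty$ and any $H$:
\quad $m_{t,i}\ge\frac14R^2\lambda_i\sum_jA_{ji}\,c_{t,j}$ for all $i$.
\item[(b)] For $d<\infty$ and $\lambda_i=R^2\delta^i$ with $\delta\le1/2$:
\quad $m_{t,i}\ge\chi R^2\lambda_i\sum_{j\le i}c_{t,j}$ for all $i$, where
$\chi=\chi(d,\delta)\le1$ tends to $1$ as $\delta\to0$.
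\item[(c)] Let $I_0<I_1<\dots<I_n$ be disjoint finite intervals of indices.
Let $H_k$ be the part of $H$ on $I_k$, and suppose
$\epsilon_k:=\|H_{k-1}\|/\Tr(H_k)<1$ for $1\le k\le n$. Then, for these $k$,
\[
\sum_{i\in I_k}m_{t,i}\ge(1-\epsilon_k)R^2\sum_{j\in I_{k-1}}\lambda_jc_{t,j}\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\Delta_t=\Delta$. In each case we give an explicit measure
$\varrho$, depending measurably on $\Delta$. The bound then follows from
Lemma~\ref{lem:realize} with $G=H$, after taking the expectation over
$\Delta$.

(a) For $z\in J_i$, let $P_z$ project onto the coordinates $j\ne i$ with
$\lambda_j\ge z$, and set
\[
v=\frac1{\sqrt2}\Big(\frac{P_z\Delta}{\|P_z\Delta\|}\pm e_i\Big)\,.
\]
Let $\varrho$ be the image of Lebesgue measure on $(0,\tau_1]$ and a fair
sign. Then $\int vv^\top d\varrho\preceq\frac12\int P_z\,dz+\frac12H\preceq H$.
For $z\in J_i$ we have $\|v\|\le1$ and $v_i^2=1/2$, and the average of
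$(v\cdot\Delta)^2$ over the sign is at least
$\frac12\sum_{j:\lambda_j\ge z}\Delta_j^2$. Integrating over $J_i$ gives
\[
\int\frac{(v\cdot\Delta)^2v_i^2}{\|v\|^2}\,d\varrho\ge
\frac14\sum_j|J_i\cap(0,\lambda_j]|\,\Delta_j^2
=\frac{\lambda_i}4\sum_jA_{ji}\Delta_j^2\,.
\]

(b) Let $K=\delta^{-1/4}$ and $a=(1+K\sqrt{d\delta})^{-1}$. Write
$\Delta_{<i}$ for the part of $\Delta$ on the coordinates below $i$. With
$\mathrm{sign}(0)=1$, set
\[
g_i=\begin{cases}
\Delta_{<i}/\Delta_i&\text{if }\|\Delta_{<i}\|<K|\Delta_i|\,,\\
K\,\mathrm{sign}(\Delta_i)\,\Delta_{<i}/\|\Delta_{<i}\|&\text{otherwise.}
\end{cases}
\]
Let $\varrho$ put a unit mass at each $v^{(i)}=a\sqrt{\lambda_i}(e_i+g_i)$.
Since $\|\sqrt{\lambda_i}H^{-1/2}g_i\|\le K\sqrt\delta$, the matrix with
columns $H^{-1/2}v^{(i)}$ has norm at most $a(1+K\sqrt{d\delta})=1$. Hence
$\int vv^\top d\varrho\preceq H$.

In the first case, $e_i+g_i$ is parallel to $\Delta_{\le i}$. In the second,
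$((e_i+g_i)\cdot\Delta)^2=(|\Delta_i|+K\|\Delta_{<i}\|)^2\ge
K^2\|\Delta_{\le i}\|^2$. In both cases,
\[
\frac{(v^{(i)}\cdot\Delta)^2(v^{(i)}_i)^2}{\|v^{(i)}\|^2}\ge
\chi\lambda_i\|\Delta_{\le i}\|^2\,,\qquad\chi:=\frac{a^2K^2}{1+K^2}\,.
\]

(c) Let $u_k=H_k\Delta/\|\Delta\|_{H_k}$ and $G_k=H_k-u_ku_k^\top$. By
Cauchy--Schwarz, $G_k\succeq0$. Also $\|u_k\|^2\le\|H_k\|$ and
$u_k\cdot\Delta=\|\Delta\|_{H_k}$. For $k\ge1$,
\[
\Tr(G_k)\ge\Tr(H_k)-\|H_{k-1}\|>0\,.
\]
Apply Lemma~\ref{lem:realize} to $G_k$, with $\Tr(G_k)$ in place of $R^2$.
This gives a symmetric $z_k$, supported on $I_k$, with
$\E[z_kz_k^\top]=G_k$ and $\|z_k\|^2=\Tr(G_k)$ almost surely. Let $\varrho$ be
the sum over $1\le k\le n$ of the laws of $u_{k-1}+z_k$. Then
$\int vv^\top d\varrho=\sum_k(u_{k-1}u_{k-1}^\top+G_k)\preceq H$. For
$v=u_{k-1}+z_k$, we have $\E(v\cdot\Delta)^2\ge\|\Delta\|_{H_{k-1}}^2$ and
\[
\frac{\sum_{i\in I_k}v_i^2}{\|v\|^2}
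=\frac{\Tr(G_k)}{\Tr(G_k)+\|u_{k-1}\|^2}\ge1-\epsilon_k\,.\qedhere
\]
\end{proof}

Design (c) passes error from each block to the next. The following lemma uses
it $n$ times in succession, with a constant that does not depend on $n$. Put
$z_0:=4^{3\alpha^2}$.

\begin{lemma}\label{lem:relay}
(Repeated transfer) Assume~\eqref{eq:power}. Let $\Gamma,\bar\gamma>0$ and
$n\ge0$, and suppose $M:=\lfloor(\Gamma/4)^{1/\alpha}\rfloor$ satisfies
$M^{\theta^n}\ge z_0$. Suppose the stepsizes $\gamma_t$ with $r_0<t\le r_1$
have sum at least $\Gamma$, and those smaller than $\bar\gamma$ have sum at
most $\Gamma/(4n+4)$. Then any stream that is admissible up to time $r_0$ has
an admissible continuation such that, for some $r_0\le r<r_1$,
\[
\sum_{i\ge M}\lambda_ic_{r,i}\ge
c\,\bar\gamma\sigma^2\,(\bar\gamma R^2/2)^n\,\Gamma^{-\theta^{n+1}}\,.
\]
\end{lemma}

\begin{proof}
\emph{Choice of blocks.} Set $M_n=M$ and
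$M_{k-1}=\lceil4^{k+1}M_k^\theta\rceil$, so that
$M_k^\theta\le M_{k-1}\le4^{k+2}M_k^\theta$. The lower bound gives
\[
M_k\ge M^{\theta^{n-k}}\ge z_0^{\theta^{-k}}\ge z_0^{1+k/\alpha}
\ge4^{\alpha(k+3)}\,,
\]
and hence $M_{k-1}\le M_k/4$. Since
$\sum_{k\ge1}(k+2)\theta^{k-1}=\alpha^2+2\alpha$, the upper bound gives
$M_0\le z_0M^{\theta^n}$.

The blocks $I_k=\{i:M_k\le i\le(1+2^{-k})M_k\}$ are therefore disjoint. They
have
\[
\Lambda_k:=\|H_k\|=M_k^{-\alpha}\le1/2\,,\qquad
\Tr(H_k)\ge2^{-k-\alpha}M_k^{-\alpha\theta}\,.
\]
It follows that
\[
\epsilon_k\le2^{k+\alpha}4^{-\alpha(k+1)}\le2^{-k-1}\,,\qquad
\Tr(H_0)\ge(2z_0)^{-\alpha}\,\Gamma^{-\theta^{n+1}}\,.
\]
Continue the stream using Lemma~\ref{lem:designs}(c) with these blocks.

\emph{Evolution.} Let $F_k(t)=\Lambda_k\sum_{i\in I_k}c_{t,i}$ and
$a_{t,k}=2\gamma_t\Lambda_k\le1$. Let
$\pi_k=(1-2^{-k-1})(1+2^{1-k})^{-\alpha}$, so that
$\prod_{k\ge1}\pi_k\ge\frac12\exp(-2\alpha)$. The eigenvalues in $I_{k-1}$ are
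at least $(1+2^{1-k})^{-\alpha}\Lambda_{k-1}$. So, for $r_0<t\le r_1$ and
$k\ge1$, \eqref{eq:rec} gives
\begin{align*}
F_0(t)&\ge(1-a_{t,0})F_0(t-1)+a_{t,0}\,\tfrac12\gamma_t\sigma^2\,\Tr(H_0)\,,\\
F_k(t)&\ge(1-a_{t,k})F_k(t-1)+a_{t,k}\,\tfrac12\gamma_tR^2\pi_kF_{k-1}(t-1)\,.
\end{align*}
Define the target levels $\phi_0=\frac12\bar\gamma\sigma^2\Tr(H_0)$ and
$\phi_k=\frac12\bar\gamma R^2\pi_k\phi_{k-1}$. Define the shortfalls
$Y_k=\max\{0,1-F_k/\phi_k\}\in[0,1]$, with $Y_{-1}=0$. Then, for $k\ge0$,
\[
Y_k(t)\le(1-a_{t,k})Y_k(t-1)
+a_{t,k}\big(Y_{k-1}(t-1)+\one[\gamma_t<\bar\gamma]\big)\,.
\]
Summing over $r_0<t\le r_1$ and dividing by $2\Lambda_k$,
\[
\sum_t\gamma_tY_k(t-1)\le
\sum_t\gamma_tY_{k-1}(t-1)+\frac1{2\Lambda_k}+\frac\Gamma{4n+4}\,.
\]
Since $\sum_k1/(2\Lambda_k)\le M^\alpha\le\Gamma/4$, summing over $k$ gives
$\sum_t\gamma_tY_n(t-1)\le\Gamma/2$. So $Y_n(r)\le1/2$ for some
$r_0\le r<r_1$. At that time,
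$\sum_{i\in I_n}\lambda_ic_{r,i}\ge2^{-\alpha}F_n(r)\ge2^{-\alpha-1}\phi_n$,
which gives the claim.
\end{proof}

\subsection{Completing the Proofs of Theorems~\ref{thm:dim}--\ref{thm:sched}}

\begin{proof}[Proof of Theorems~\ref{thm:dim} and~\ref{thm:spec}]
Lemma~\ref{lem:avg} gives
$\cE(\overline w_{t:T})\le\sum_i\bar c_i/(\gamma N)$. Apply
Lemma~\ref{lem:series} with $h_i=1/\lambda_i$, for which
$\lambda^\top Q^nh=\one^\top A^n\one$:
\[
\cE(\overline w_{t:T})\le\frac{\sigma^2D_H(q)}{2N}
+\frac{\E\|\Delta_t\|^2}{\gamma^2\mu N^2}\,.
\]
With~\eqref{eq:trace}, this is the upper bound of Theorem~\ref{thm:spec}.

The entry $A_{ji}$ is the fraction of $J_i$ that lies below $\lambda_j$. It
belongs to $[0,1]$, and it vanishes for $i<j$. So $A\le U$ entrywise, where
$U_{ji}=\one[j\le i]$. The vector $p=(\Id-qU)^{-1}\one$ solves
$p_j=1+q\sum_{i\ge j}p_i$, whence $p_j=(1-q)^{-(d-j+1)}$. Thus
\[
D_H(q)\le\one^\top(\Id-qU)^{-1}\one=\sum_{k=1}^d(1-q)^{-k}\,,
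\]
which proves~\eqref{eq:main}.

For the lower bounds, use design (a) or design (b) of Lemma~\ref{lem:designs}
at every step. Let $B=A/4$ or $B=\chi U$, respectively. By~\eqref{eq:balance}
and~\eqref{eq:trace}, entrywise,
\[
\bar c^\top(\Id-qB)\ge\big(\gamma\sigma^2/2-O(1/N)\big)\one^\top\,.
\]
The matrix $qB$ is nonnegative and triangular, with diagonal entries at most
$1/2$. So $(\Id-qB)^{-1}\one$ is a nonnegative vector. Multiplying by it and
using Lemma~\ref{lem:avg},
\[
\liminf_{N\to\infty}N\,\cE(\overline w_{t:T})\ge
\Big(1-\frac{\gamma\lambda_1}2\Big)\frac{\sigma^2}2\,
\one^\top(\Id-qB)^{-1}\one\,.
\]
Design (a) gives Theorem~\ref{thm:spec}. Design (b) gives
Theorem~\ref{thm:dim}, since $\chi\to1$ and $\lambda_1\to0$ as $\delta\to0$.
\end{proof}

In both of these examples $(w_t)$ is still a time-homogeneous Markov chain.
What is lost is the closed linear recursion for its covariance.

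\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\nu=1/(\gamma T)$ and $h_i=\min\{1,\nu/\lambda_i\}$. For $t\le T/2$,
Lemma~\ref{lem:avg} bounds the risk by $4\sum_i\lambda_i\bar c_ih_i$, where
$\bar c$ is now the average over $0\le r<T$. For any $w_0$,
Lemmas~\ref{lem:series} and~\ref{lem:chain} then give
\begin{equation}\label{eq:powerupper}
\cE(\overline w_{t:T})\le C\,V(\gamma,T)
+8\sum_i\Delta_{0,i}^2\min\{\nu,\lambda_i\}\,.
\end{equation}
This proves (i).

For $\Gamma>1$, put $f_n(\Gamma)=q^n\Gamma^{-\theta^{n+1}}$. We claim that
\begin{equation}\label{eq:summax}
\sum_nf_n(\Gamma)\le C\max_nf_n(\Gamma)\,.
\end{equation}
Indeed, $f_{n+1}/f_n=q\exp(y\theta^n)$, where $y=\theta(1-\theta)\log\Gamma$.
This ratio is at least $2$ when $y\theta^n\ge2\log(1/q)$, and at most
$2^{-1/2}$ when $y\theta^n\le\frac12\log(1/q)$. At most
$1+\log4/\log(1/\theta)$ indices lie in between, which proves the claim.

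For (ii), build the stream in epochs $2^l<t\le2^{l+1}$. In epoch $l$, use
Lemma~\ref{lem:relay} with $\Gamma=\gamma2^l$ and $\bar\gamma=\gamma$. Choose
$n$ to maximize $f_n(\Gamma)$ subject to $M^{\theta^n}\ge z_0$. In the early
epochs, where $M<z_0$, use the law of Lemma~\ref{lem:realize} with $G=H$ and
$\varrho=0$. In the other epochs,
\begin{equation}\label{eq:M}
\Gamma\lambda_M\le2^{\alpha+2}\,.
\end{equation}

The constraint on $n$ costs only a constant factor. If $n_*$ is the largest
feasible index, then $M^{\theta^{n_*+1}}<z_0$, so
$f_{n_*}(\Gamma)\ge cq^{n_*}$ by~\eqref{eq:M}. Every later term is at most
$q^{n_*}$.

Given $T\ge C/\gamma$, take $l$ with $2^{l+2}\le T<2^{l+3}$. Since
$\Gamma\le\gamma T$, epoch $l$ and~\eqref{eq:summax} provide a time $r<T/2$
with $\sum_{i\ge M}\lambda_ic_{r,i}\ge c\,V(\gamma,T)$. The times in $[T/2,T)$
carry weight at least $1/3$ in $\overline w_{t:T}$. Lemma~\ref{lem:persist}
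with $S=8\Gamma$, together with~\eqref{eq:M}, proves (ii).

Finally, let $\ell=\log(\gamma T)\ge1$ and $y_n=\ell\theta^n$. Since
$q=\theta^\beta$,
\[
f_n(\gamma T)=\ell^{-\beta}\,y_n^\beta\exp(-\theta y_n)\,.
\]
The function $y^\beta\exp(-\theta y)$ is bounded, and some $y_n$ lies in
$[\theta,1]$. With~\eqref{eq:summax}, this gives
$V(\gamma,T)\asymp\ell^{-\beta}$ for fixed $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
In this proof, constants may also depend on $s,R,\sigma$. The sequence
$(s-\theta^n)/n$ is eventually positive and tends to $0$, so $b$ is positive
and attained. Let $\Gamma_*=T^{1/(1+b)}$. The claimed rate is $\Gamma_*^{-s}$.

For the upper bound, take $\overline w_{0:T}$ with
$\gamma=\Gamma_*^{-b}/R^2$, so that $\nu=R^2/\Gamma_*$. Since $R\ge1$, term
$n$ of $V(\gamma,T)$ is at most
\[
\sigma^22^{-n}\,\Gamma_*^{-b(n+1)-\theta^{n+1}}\le\sigma^22^{-n}\,\Gamma_*^{-s}\,.
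\]
Also $\min\{\nu,\lambda_i\}\le\nu^s\lambda_i^{1-s}$. So
\eqref{eq:powerupper} is $O(\Gamma_*^{-s})$.

For the lower bound, fix the stepsizes and weights. Let
$\Gamma_t=\gamma_1+\dots+\gamma_t$, and partition the times into
\[
W_{-1}=\{t:\Gamma_t<\Gamma_*\}\,,\qquad
W_l=\{t:2^l\Gamma_*\le\Gamma_t<2^{l+1}\Gamma_*\}\quad(l\ge0)\,.
\]
Suppose first that $\omega(W_{-1})\ge1/2$. Take
$M=\lceil(2\Gamma_*)^{1/\alpha}\rceil$ and $w^*=\lambda_M^{(s-1)/2}e_M$.
Lemma~\ref{lem:persist} with $r=0$ and $S=\Gamma_*$ shows that the risk is at
least $c\lambda_M^s\asymp\Gamma_*^{-s}$, on any admissible stream.

Otherwise, $\omega(W_l)\ge c\,2^{-l/(2\alpha)}$ for some $l\ge0$. Take
$w^*=0$, and fix $n\ge0$ with $b(n+1)+\theta^{n+1}=s$. Apply
Lemma~\ref{lem:relay} with
\[
r_0=0\,,\qquad r_1=\min W_l\,,\qquad\Gamma=2^l\Gamma_*\,,\qquad
\bar\gamma=\frac\Gamma{(4n+4)T}\,.
\]
Its hypotheses hold once $T$ exceeds a constant. Then apply
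Lemma~\ref{lem:persist} with $W=W_l$ and $S=2\Gamma$, using~\eqref{eq:M}. The
risk is at least a constant times
\[
2^{-l/\alpha}\Big(\frac\Gamma T\Big)^{n+1}\Gamma^{-\theta^{n+1}}
=2^{l(n+\theta-\theta^{n+1})}\,\Gamma_*^{-s}\ge\Gamma_*^{-s}\,.\qedhere
\]
\end{proof}

The threshold stated after Theorem~\ref{thm:sched} follows. We have
$1+b\ge s+1/\alpha$, with equality exactly when
$s\ge\theta+(\theta-\theta^n)/(n-1)$ for all $n\ge2$. By convexity of
$n\mapsto\theta^n$, the right side is largest at $n=2$, where it equals
$1-1/\alpha^2$.

\subsection{The Two Benchmarks}

The comparisons made above rest on two standard arguments, included for
completeness. The first is the crude covariance bound of~\cite{JKKNPS}, with a
slightly smaller constant.

\begin{lemma}\label{lem:bench}
(i) If the samples of an admissible stream are independent and $w_0=w^*$, then
\[
\cE(\overline w_{t:T})\le\frac{\sigma^2}{2(1-q)N}\sum_i\min\{1,\gamma N\lambda_i\}\,.
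\]
(ii) Let $\widehat w$ be the least squares estimator on the first $k$
coordinates, computed from $T$ samples of any admissible stream. Let
$0<\epsilon<1$. There is an event $\Omega$ of probability at least
$1-k\exp(-\epsilon^2T\lambda_k/(3R^2))$ such that
\[
\E\big[\one_\Omega\|\widehat w-w^*\|_H^2\big]\le\frac1{(1-\epsilon)^2}
\bigg(\frac{k\sigma^2}T+\Big(1+\frac{R^2}{T\lambda_k}\Big)\|w^*_{>k}\|_H^2\bigg)\,.
\]
\end{lemma}

\begin{proof}
(i) Let $a=\gamma\sigma^2/(2-2q)$. If
$\E[\Delta_{r-1}\Delta_{r-1}^\top]\preceq a\Id$, then independence gives
\[
\E[\Delta_r\Delta_r^\top]\preceq
a\,\E[(\Id-\gamma x_rx_r^\top)^2]+\gamma^2\sigma^2H\preceq a\Id\,.
\]
So $\bar c_i\le a$, and Lemma~\ref{lem:avg} applies.

(ii) Let $z_t=(x_{t,i}/\sqrt{\lambda_i})_{i\le k}$, and let $\Omega$ be the
event $\frac1T\sum_tz_tz_t^\top\succeq(1-\epsilon)\Id$. The matrix Freedman
inequality~\cite[Theorem 1.2]{Tropp} implies the following. If symmetric
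$k\times k$ martingale differences satisfy $X_t\preceq\Id$ and
$\sum_t\E[X_t^2\mid\cF_{t-1}]\preceq v\Id$, then for $u\ge0$,
\[
\Pr\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge u\Big)\le
k\exp\Big(-\frac{u^2/2}{v+u/3}\Big)\,.
\]
Taking $X_t=\Id-z_tz_t^\top$, $v=TR^2/\lambda_k$ and $u=\epsilon T$ gives the
stated probability. On $\Omega$,
\[
\|\widehat w-w^*\|_H^2\le\frac{\|g\|^2}{(1-\epsilon)^2}+\|w^*_{>k}\|_H^2\,,
\qquad g:=\frac1T\sum_tz_t(\eta_t+w^*_{>k}\cdot x_t)\,.
\]
The summands of $g$ are martingale differences, and
$\|z_t\|^2\le\|x_t\|^2/\lambda_k$. So~\eqref{eq:adm} gives
$T\,\E\|g\|^2\le k\sigma^2+R^2\|w^*_{>k}\|_H^2/\lambda_k$.
\end{proof}

In (ii), the choice $k=d$ gives the rate $d\sigma^2/(2T)$. In the setting of
Theorem~\ref{thm:sched}, $\|w^*_{>k}\|_H^2\le\lambda_k^s$. For
$s>1-1/\alpha$, the choice $k=\lceil T^{1/(1+\alpha s)}\rceil$ makes
$T\lambda_k$ grow polynomially and gives the rate
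$T^{-\alpha s/(1+\alpha s)}$.

\end{document}
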